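# Blurring the Embedding with BCal: Full Multi-Class Calibration from $K^{\Theta(\log\log K)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-class classifier is *fully calibrated* if, given its whole predicted vector, the label is distributed according to that vector. To our knowledge, existing guarantees that achieve this in the standard $\ell_1$ sense without sacrificing log-loss need a calibration set exponential in $K$ or in the embedding dimension $d$. We show that an almost polynomial number of samples suffices when the law of the embedding is dominated by a sum of polynomially many unknown Gaussians. No assumption is made on the labels. For $d$ polynomial in $K$, our method, BCal, uses $K^{O(\epsilon^{-1}\log\log K)}$ samples to reach any fixed calibration error. It maintains the network's accuracy and comes within $\epsilon$ of its log-loss. We prove a matching lower bound for all methods, even when the embedding is a known Gaussian. We also show that statistical query methods have complexity $K^{\Omega(\log K)}$. The main tool is a new metric entropy bound for Gaussian-smoothed densities.

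## 1 Introduction

Deep classifiers are often miscalibrated (Guo et al., 2017), and a decision such as a differential diagnosis depends on all the predicted probabilities at once. Let $X\in\mathbb R^d$ be the penultimate-layer embedding, $Y\in[K]$ the label, and $Q\in\Delta^{K-1}$ a possibly randomized forecast.

**Definition 1** (Full calibration error; see Vaicenavicius et al., 2019).
$$\mathrm{ECE}(Q):=\mathbb E\,\big\|\mathbb P\{Y=\cdot\mid Q\}-Q\big\|_1 .$$

A small error alone is easy to obtain. Binning by the predicted class achieves it and even maintains accuracy. However, this discards the other $K-1$ scores, which were the reason to ask for full calibration. We therefore also require the forecast to maintain the network's log-loss.

Lin, Trivedi and Sun (2023) proposed KCal, which replaces the last layer by a ratio of class density estimates on the embedding. For Hölder densities of order $a$ that are bounded below, they bound the full calibration error at rate $(\log m/m)^{a/(d+2a)}$, with $m$ samples per class. This bound is informative only when $m$ is exponential in $d$. Binning the predicted vector is exponential in $K$, and so is *testing* full calibration (Gopalan et al., 2024). Much recent work has turned to weaker notions for this reason.

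We keep the full notion and KCal's idea of estimating class densities, and we ask how many samples are really needed. We add a little Gaussian noise to the embedding and estimate the densities of the blurred classes. Although the classes can have arbitrary shapes, their blurred densities turn out to have very short descriptions.

**Summary of Contributions:**

- We prove that BCal is fully calibrated and maintains accuracy and log-loss with $K^{O(\epsilon^{-1}\log\log K)}$ samples (Theorem 3.6). It needs no smoothness, no unlabeled data, and no knowledge of the dominating Gaussians.
- We prove a matching lower bound (Theorem 4.1). This determines the exponent up to an absolute constant and rules out polynomial sample complexity.
- We show that statistical query methods cannot attain this bound (Theorem 4.2).
- We bound the metric entropy of smoothed densities that are at most $\Lambda$ times a Gaussian density (Theorem 3.5). The exponent of the dimension is of order $\log\log\Lambda$, whereas low-degree approximation gives $\log\Lambda$.

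## 2 Related Work

**Full calibration:** Distribution-free guarantees usually come from binning (Gupta et al., 2020). The exponents in current rates for calibration with a loss guarantee (Chen et al., 2026), and for the related goal of omniprediction (Rivkin et al., 2026), deteriorate with $K$. Online forecasters reach constant $\ell_1$ error in polynomially many rounds (Peng, 2025; Fishelson and Mohri, 2026), but they need not retain the information in a given network. The testing lower bound of Gopalan et al. (2024) does not prevent a method from being calibrated by construction.

**Weaker notions:** Polynomial sample complexity is known for projected smooth calibration (Gopalan et al., 2024). It is also known for an $\ell_p$ error that discounts light bins when $p>1$ (Bairaktari and Nguyen, 2025). Their excluded endpoint $p=1$ is the binned form of Definition 1.

**Use of noise:** Ciosek et al. (2025) perturb a binary score to make its calibration function smooth. For smoothed distributions in $\mathbb R^d$, Goldfeld et al. (2020) obtain the total variation rate $e^{O(d)}/\sqrt n$. Learning by low-degree truncation goes back to Linial et al. (1993).

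**Tools:** Our estimator is that of Yatracos (1985), and we sparsify averages by Maurey's method (Pisier, 1981). Lemma 3.1 is an entropy duality in the spirit of Bourgain et al. (1989) and Hu et al. (2022). The first step of Lemma 3.2 is a standard maximum-entropy argument (Trevisan et al., 2009; Lee et al., 2015). Lemma 3.4 adapts the information-set argument for product codes. The decompositions of De and Servedio (2014) and Eldan (2018) motivated Theorem 3.5, but are not used. The new step is a recursion that increases the noise level. The lower bounds use hyperplane hashing (Charikar, 2002) and the parity argument of Blum et al. (1994).

## 3 BCal: Calibration on a Blurred Embedding

Sections 3.1 and 3.2 define the method, and Section 3.3 states its guarantees. All proofs are in the Appendix. Logarithms are natural, and $C,c>0$ denote absolute constants.

### 3.1 Classification with Blurred Densities

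Let $\hat Y\in[K]$ be the class predicted by the network. The calibration set consists of $n$ independent copies of $(X,\hat Y,Y)$. Our only assumption concerns the law $\mu$ of $X$.

**Assumption 1.** As measures, $\mu\le\sum_{j=1}^L N(a_j,\Sigma_j)$, for some unknown $a_j,\Sigma_j$ with $\|a_j\|\le L$ and $0\preceq\Sigma_j\preceq I$.

Repeated and degenerate Gaussians are allowed. Subject to these normalizations, the assumption covers any density that is at most $\Lambda$ times that of an $M$-component Gaussian mixture, with $L=M\lceil\Lambda\rceil$. The densities may be discontinuous, and $Y$ may depend on $X$ in any way.

Fix $0<\epsilon\le1$ and $0<\alpha\le\epsilon/2$, and put $\beta:=\big(\alpha/(100\log(eK))\big)^2$. At prediction time, BCal draws
$$Z:=X+\sqrt\epsilon\,\xi,\qquad \xi\sim N(0,I_d).$$
Given an estimate $\hat P$ of the joint density of $(Z,\hat Y,Y)$, it predicts
$$Q_k:=(1-\beta)\,\frac{\hat P(Z,\hat Y,k)}{\sum_{k'}\hat P(Z,\hat Y,k')}+\frac\beta K. \tag{1}$$
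If the denominator vanishes, the ratio is taken to be $1/K$.

### 3.2 Training

Let $\mathcal P$ be the set of laws of $(Z,\hat Y,Y)$ allowed by Assumption 1. Let $\mathcal N\subset\mathcal P$ be a smallest $8\beta$-net in $L_1$. It depends only on $d,K,L,\epsilon,\alpha$. BCal blurs the calibration points, forms their empirical law $P_n$, and selects
$$\hat P\in\arg\min_{P'\in\mathcal N}\ \max_{A}|P'(A)-P_n(A)|, \tag{2}$$
where $A$ ranges over the sets $\{P_1>P_2\}$ with $P_1,P_2\in\mathcal N$. The sample complexity is thus governed by $\log|\mathcal N|$.

### 3.3 Theoretical Analysis: Blurred Classes Have Short Descriptions

Let $\gamma=N(0,I_d)$. Norms and inner products of functions are taken with respect to $\gamma$. For $r>0$ and $\Lambda\ge1$, put $\kappa:=1+\log\Lambda$ and define
$$T_r\phi(x):=\mathbb E\,\phi\Big(\frac{x+\sqrt r\,\xi}{\sqrt{1+r}}\Big),\qquad \mathcal B_r:=\{T_r\phi:|\phi|\le1\},$$
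$$\mathcal D_\Lambda:=\Big\{h:0\le h\le\Lambda,\ \int h\,d\gamma\le1\Big\},\qquad \|F\|_{(\Lambda)}:=\sup_{h\in\mathcal D_\Lambda}\int|F|\,h\,d\gamma .$$
We track two metric entropies, that is, logarithms of covering numbers at radius $\delta$:

- $H_\Lambda(r,\delta)$, for the smoothed densities $T_r\mathcal D_\Lambda$ in $\|\cdot\|_1$;
- $H^*_\Lambda(r,\delta)$, for the smoothed functions $\mathcal B_r$ in $\|\cdot\|_{(\Lambda)}$.

Throughout, $0<\delta\le1/2$. The first lemma passes from densities to functions at the same noise level.

**Lemma 3.1.** $H^*_\Lambda(r,5\delta)\le 4\Lambda\delta^{-2}\,H_\Lambda(r,\delta)$.

The second goes in the other direction, and it needs the functions only at a *higher* noise level.

**Lemma 3.2.** $H_\Lambda(r,\delta)\le 27\Lambda\delta^{-2}\,H^*_\Lambda\big(r+r^2,\ \delta^2/(54\kappa)\big)$.

For $r\ge2$, one round of these two lemmas roughly squares both $r$ and $\kappa/\delta$. After $O(\log\log(3\kappa))$ rounds, the noise is strong enough for low-degree truncation. The degree needed is proportional to $\log(\kappa/\delta)/\log r$, and squaring leaves this ratio unchanged.

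**Lemma 3.3.** $H^*_\Lambda(2,\delta)\le(2d\Lambda)^{C\log(\kappa/\delta)}$.

For small $r$ the recursion is too slow. Instead, we write $x$ as a normalized sum of about $2/r$ independent Gaussians. A function in $\mathcal B_r$ then belongs to $\mathcal B_2$ in each summand separately. The next lemma combines these separate descriptions. For functions on a probability space, write $\Delta_a(F,G):=\mathbb P\{|F-G|>a\}$.

**Lemma 3.4.** Let $\mathcal G$ be a set of at most $e^H$ functions on a probability space $\Omega$, where $H\ge1$, and let $0<\zeta\le1$. Let $\mathcal F_m$ consist of the functions on $\Omega^m$ each of whose one-variable slices is within $\Delta_a\le\zeta$ of a member of $\mathcal G$. Then any subset of $\mathcal F_m$ with pairwise $\Delta_{4ma}>12m\zeta$ has at most $2\exp\big((2H/\zeta^2)^m\big)$ elements.

These lemmas give the entropy bound, and from it our main result.

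**Theorem 3.5.** For $\Lambda\ge1$ and $0<\delta\le r\le1/2$,
$$H_\Lambda(r,\delta)\le\Big(\frac{d\Lambda}{\delta}\Big)^{\frac Cr\log\frac{1+\log\Lambda}{\delta}} .$$

**Theorem 3.6.** Suppose that Assumption 1 holds and
$$n\ge\Big(\frac{dKL}{\alpha}\Big)^{\frac C\epsilon\log\frac{\log(eKL)}{\alpha}} .$$
Then, in expectation over the calibration set, BCal has the following properties.

1. *Full calibration:* $\mathrm{ECE}(Q)\le\mathbb E\|Q-\mathbb P\{Y=\cdot\mid Z,\hat Y\}\|_1\le\alpha$.
2. *Accuracy:* $\mathbb P\{Y=\arg\max_kQ_k\}\ge\mathbb P\{Y=\hat Y\}-\alpha$.
3. *Log-loss:* for every last layer $f(x)=\mathrm{softmax}\big((\langle w_k,x\rangle+b_k)_k\big)$,
$$\mathbb E[-\log Q_Y]\le\mathbb E[-\log f_Y(X)]+\tfrac\epsilon2\max_k\|w_k\|^2+\alpha .$$

For weights of norm at most one, the excess log-loss is at most $\epsilon$. Larger weights are handled by reducing $\epsilon$.

### 3.4 Comparisons with Existing Methods

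Like KCal, Eq. (1) is a ratio of class density estimates, but the estimates are no longer kernel averages. For a known Gaussian, one could use the signed kernel obtained by truncating the Hermite expansion of $T_r$. Since $\|h\|_2\le\sqrt\Lambda$ on $\mathcal D_\Lambda$, degree $O(r^{-1}\log(\Lambda/\delta))$ suffices. A class of probability $1/K$ has $\Lambda=K$, so this gives $d^{O(\log K)}$ samples at fixed tolerances. Theorem 4.2 shows that no statistical query method improves the order of that exponent.

Binning does much worse. In the example of Section 4, a forecast that maintains log-loss must take $2^{\Omega(K)}$ values (Appendix B.1). BCal is therefore calibrated even though it uses far more values than it has calibration points.

## 4 Lower Bounds

Let $d=K=2^b$, $X\sim\gamma$ and $f(x)=\mathrm{softmax}(x)$. Assumption 1 holds with $L=1$, the weights have unit norm, and the method may know all of this. Call a method *successful* if, for every conditional law of $Y$ given $X$,
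$$\mathbb E\,\mathrm{ECE}(Q)\le\epsilon/2\qquad\text{and}\qquad\mathbb E\log\big(f_Y(X)/Q_Y\big)\le\epsilon .$$
Both training and prediction may be randomized. In this section, $\epsilon$ is at most a small absolute constant and $K$ is sufficiently large in terms of $\epsilon$.

**Theorem 4.1.** Every successful method uses $n\ge K^{c\,\epsilon^{-1}\log\log K}$ samples.

A statistical query method (Kearns, 1998) adaptively requests expectations of functions $\psi(X,Y)\in[-1,1]$. It must succeed for all answers that are correct up to a tolerance $\tau$. This covers moment methods and iterative corrections driven by bounded empirical averages.

**Theorem 4.2.** A successful method that makes $q$ statistical queries of tolerance $\tau$ has $q/\tau^2\ge K^{(\log_2K)/10}$.

Theorem 3.6 with $\alpha=\epsilon/2$ and Theorem 4.1 now give the optimal order.

**Corollary 4.3.** The least sample size of a successful method is $K^{\Theta(\epsilon^{-1}\log\log K)}$, with absolute constants in the exponent.

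## 5 Conclusion

On Gaussian-dominated embeddings with arbitrary labels, full calibration that maintains accuracy and log-loss has almost polynomial sample complexity, and the remaining $\log\log K$ in the exponent is necessary. The result is statistical. BCal is randomized, its search is not computationally efficient, and we have not optimized the constants. Assumption 1 is also a real restriction in high dimension, and it is not implied by the assumptions of KCal. By Theorem 4.2, an algorithm with running time close to the optimal sample size would have to leave the statistical query model.

# Appendix

**Overview of Appendices:** Appendix A proves the results of Section 3.3 in the order stated. Appendix B proves the lower bounds.

## A Proofs of the Upper Bounds

### A.1 Standard Facts

All functions are measurable. The operator $T_r$ is self-adjoint, preserves integrals, and contracts $L_1$ and $L_2$. It equals $U_\rho$ with $\rho=(1+r)^{-1/2}$, where $U_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. Hypercontractivity (Nelson, 1973) states that $\|U_\rho h\|_2\le\|h\|_{1+\rho^2}$.

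Rescaling $\phi$ shows that $\mathcal B_r=\{x\mapsto\mathbb E\phi(x+\sqrt r\xi):|\phi|\le1\}$. Hence $\mathcal B_r$ shrinks as $r$ grows. Also, for $s>0$ and $z\in\mathbb R^d$,
$$F\in\mathcal B_r\quad\Longrightarrow\quad F(\cdot/\sqrt s+z)\in\mathcal B_{sr}. \tag{3}$$

We use the minimax theorem (Sion, 1958) in the following form. Consider a function on two convex sets that is convex and lower semicontinuous in the minimized variable, and concave and upper semicontinuous in the maximized one. If either set is compact, the infimum and supremum can be exchanged. If both are compact, there is a saddle point.

### A.2 Proof of Lemma 3.1

Let $g_1,\dots,g_N$ be a $\delta$-net of $T_r\mathcal D_\Lambda$, and let $S=\{\operatorname{sign}(g_i-g_j):i,j\le N\}$. Fix $\phi$ with $|\phi|\le1$. For $\sigma=h-h'$ with $h,h'\in\mathcal D_\Lambda$, choose $g_i,g_j$ within $\delta$ of $T_rh,T_rh'$. Then
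$$\langle\sigma,T_r\phi\rangle\le\|T_r\sigma\|_1\le\|g_i-g_j\|_1+2\delta\le\max_{s\in S}\langle\sigma,T_rs\rangle+4\delta .$$
By the minimax theorem, a single $\bar s\in\operatorname{conv}S$ satisfies $\langle\sigma,T_r(\phi-\bar s)\rangle\le4\delta$ for all $\sigma\in\mathcal D_\Lambda-\mathcal D_\Lambda$. This set contains $h\operatorname{sign}F$ for every $h\in\mathcal D_\Lambda$ and every $F$. Therefore $\|T_r(\phi-\bar s)\|_{(\Lambda)}\le4\delta$.

Sample $m=\lceil\Lambda/\delta^2\rceil$ elements of $S$ independently, using the weights of $\bar s$. Their average $\hat s$ satisfies $\mathbb E\|\hat s-\bar s\|_2^2\le1/m$. Since $\|F\|_{(\Lambda)}\le\sqrt\Lambda\|F\|_2$, some realization has $\|T_r(\hat s-\bar s)\|_{(\Lambda)}\le\delta$.

The functions $T_r\hat s$ thus form a $5\delta$-net of $\mathcal B_r$. There are at most $N^{2m}$ of them, and $2m\le4\Lambda/\delta^2$. ∎

### A.3 Proof of Lemma 3.2

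Put $\eta=\delta/3$ and $\lambda=\kappa/\eta$, and fix $h\in\mathcal D_\Lambda$.

**Step 1: a model with a smooth exponent.** For $0\le g\le\Lambda$ and $|\phi|\le\lambda$, let
$$\mathcal L(g,\phi)=\mathcal E(g)+\langle T_r\phi,h-g\rangle,\qquad\mathcal E(g)=\int(g\log g-g+1)\,d\gamma\ge0 .$$
Both domains are convex and weakly compact in $L_2$. The function $\mathcal L$ is convex and weakly lower semicontinuous in $g$, and affine and weakly continuous in $\phi$. Let $(g,\phi)$ be a saddle point. Minimizing pointwise in $g$ gives
$$g=\min(\Lambda,e^F),\qquad F=T_r\phi\in\lambda\mathcal B_r .$$
Moreover, $g$ minimizes $\max_\phi\mathcal L(\cdot,\phi)$. Comparing it with $h$ gives
$$\mathcal E(g)+\lambda\|T_r(h-g)\|_1\le\mathcal E(h)\le\kappa .$$
Hence $\|T_rh-T_rg\|_1\le\eta$ and $\int g\,d\gamma\le1+\eta$.

**Step 2: fixing the noise.** We have $T_rg=\mathbb E_{u\sim\gamma}\,g_u$, where
$$g_u=\min(\Lambda,e^{F_u}),\qquad F_u(x)=F\Big(\frac{x+\sqrt r\,u}{\sqrt{1+r}}\Big).$$
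By Eq. (3), $F_u\in\lambda\mathcal B_{r(1+r)}$. This is where the noise level increases.

Next, $\mathbb E_u\|g_u\|_2^2=\|g\|_2^2\le2\Lambda$. By sampling, there are $m=\lceil2\Lambda/\eta^2\rceil$ points $u_i$ such that
$$\Big\|\frac1m\sum_ig_{u_i}-T_rg\Big\|_1\le\eta .$$
In particular, $\frac1m\sum_i\|g_{u_i}\|_1\le1+2\eta\le2$.

**Step 3: rounding the exponents.** Fix a smallest net of $\mathcal B_{r+r^2}$ in $\|\cdot\|_{(\Lambda)}$ of radius $\eta/(6\lambda)=\delta^2/(54\kappa)$, and multiply it by $\lambda$. In this net, choose $\hat F_i$ with $\|F_{u_i}-\hat F_i\|_{(\Lambda)}\le\eta/6$. Put $\hat g_i=\min(\Lambda,e^{\hat F_i})$ and $v_i=\max(g_{u_i},\hat g_i)$.

Pointwise, $|g_{u_i}-\hat g_i|\le v_i|F_{u_i}-\hat F_i|$. Also, $v_i/\max(1,\|v_i\|_1)\in\mathcal D_\Lambda$. Therefore
$$\|g_{u_i}-\hat g_i\|_1\le\frac\eta6\max(1,\|v_i\|_1)\le\frac\eta6\big(1+\|g_{u_i}\|_1+\|g_{u_i}-\hat g_i\|_1\big).$$
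Rearranging gives $\|g_{u_i}-\hat g_i\|_1\le\frac\eta3(1+\|g_{u_i}\|_1)$. The average of these errors is at most $\eta$.

The three steps give $\|T_rh-\frac1m\sum_i\hat g_i\|_1\le\delta$. The approximant is specified by $m\le27\Lambda/\delta^2$ members of a net that does not depend on $h$. ∎

### A.4 Proof of Lemma 3.3

Lemmas 3.1 and 3.2 together give
$$H_\Lambda(r,\delta)\le\Lambda^2(\delta')^{-3}H_\Lambda(r+r^2,\delta'),\qquad\delta'=\frac{\delta^2}{270\kappa}. \tag{4}$$
Iterate this from $(r_0,\delta_0)=(2,\delta)$, and put $A=\log(270\kappa/\delta)$. Then
$$r_j\ge2^{2^j},\qquad\delta_j=270\kappa\,e^{-2^jA}.$$
Let $J\ge0$ be the least integer with $2^{2^J}\ge\kappa^2$, so that $2^J\le1+6\log\kappa$. Put $\rho=(1+r_J)^{-1/2}$. Then $\rho\le2^{-2^{J-1}}\le1/\kappa$.

For $h\in\mathcal D_\Lambda$, hypercontractivity gives
$$\|U_{\sqrt\rho}h\|_2\le\|h\|_{1+\rho}\le\Lambda^\rho\le e .$$
Let $D=\lceil6A\rceil$. The part of $T_{r_J}h=U_{\sqrt\rho}U_{\sqrt\rho}h$ of degree greater than $D$ has $L_2$ norm at most
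$$e\rho^{D/2}\le e\cdot e^{-2^JA}\le\delta_J/2 .$$
The remaining part lies in a Euclidean ball of radius $e$ and dimension at most $(d+1)^D$. The volume bound for covering this ball gives
$$H_\Lambda(r_J,\delta_J)\le(d+1)^D\log(1+4e/\delta_J)\le(d+1)^D\,2^JA .$$

The $J$ factors from Eq. (4) have product at most $\Lambda^{2J}\exp(6\cdot2^JA)$. Now $J\le2^J\le6A$, $\exp(2^JA)\le(e\kappa^6)^A$, and $\kappa\le\Lambda$. It follows that $H_\Lambda(2,\delta)\le(2d\Lambda)^{CA}$. Apply this bound at radius $\delta/5$ and use Lemma 3.1. ∎

### A.5 Proof of Lemma 3.4

Note that $\Delta_{a+a'}(F,F'')\le\Delta_a(F,F')+\Delta_{a'}(F',F'')$. Let $H_m=(2H/\zeta^2)^m$. We construct a random set $\mathcal G_m$ of at most $e^{H_m}$ functions such that
$$\mathbb E\min_{\phi\in\mathcal G_m}\Delta_{2ma}(F,\phi)\le3m\zeta\qquad\text{for every }F\in\mathcal F_m. \tag{5}$$
For $m=1$, take $\mathcal G_1=\mathcal G$.

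For the inductive step, write points as $(x,y)\in\Omega^m\times\Omega$. Draw $s=\lceil H_m/\zeta^2\rceil$ independent points $x_i\in\Omega^m$, independently of $\mathcal G_m$. For each tuple $(\psi_1,\dots,\psi_s)\in\mathcal G^s$, define $\Psi(x,y)=\phi_y(x)$, where $\phi_y$ is the first member $\phi$ of $\mathcal G_m$ that minimizes
$$\#\{i:|\phi(x_i)-\psi_i(y)|>(2m+1)a\}.$$
Let $\mathcal G_{m+1}$ be the set of these functions. Its log-size is at most $sH\le H_{m+1}$.

Fix $F\in\mathcal F_{m+1}$. Let $G(x,\cdot)$ be the first member of $\mathcal G$ within $\Delta_a\le\zeta$ of $F(x,\cdot)$. Then $\Delta_a(F,G)\le\zeta$. Consider the tuple $\psi_i=G(x_i,\cdot)$. For fixed $y$, the function $\phi_y$ is an empirical minimizer, over $\mathcal G_m$, of the risk
$$R_y(\phi)=\Delta_{(2m+1)a}(\phi,G(\cdot,y)).$$
By Hoeffding's maximal inequality, its expected excess risk is at most $\sqrt{H_m/(2s)}\le\zeta$. Applying Eq. (5) to $F(\cdot,y)\in\mathcal F_m$ gives
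$$\mathbb E R_y(\phi_y)\le3m\zeta+\Delta_a(F(\cdot,y),G(\cdot,y))+\zeta .$$
Averaging over $y$ yields $\mathbb E\Delta_{(2m+1)a}(\Psi,G)\le(3m+2)\zeta$. Hence $\mathbb E\Delta_{(2m+2)a}(\Psi,F)\le(3m+3)\zeta$, which completes the induction.

Finally, take a finite subset of $\mathcal F_m$ that is separated as in the statement. By Eq. (5) and Markov's inequality, some realization of $\mathcal G_m$ comes within $\Delta_{2ma}\le6m\zeta$ of at least half of its elements. No member of $\mathcal G_m$ is that close to two of them. The subset therefore has at most $2e^{H_m}$ elements. ∎

### A.6 Proof of Theorem 3.5

Put
$$\eta=\frac{\delta^2}{54\kappa},\qquad m=\lceil2/r\rceil,\qquad a=\frac\eta{8m},\qquad\zeta=\frac\eta{48m\Lambda}.$$
Let $\mathcal G$ be a smallest $a$-net of $\mathcal B_2$ in $\|\cdot\|_{(1/\zeta)}$. If $\|F\|_{(1/\zeta)}\le a$, then $\gamma\{|F|>a\}\le\zeta$. Otherwise the normalized indicator of this set would lie in $\mathcal D_{1/\zeta}$ and contradict the norm bound. So every member of $\mathcal B_2$ is within $\Delta_a\le\zeta$ of $\mathcal G$.

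Lift $F\in\mathcal B_r$ to the function $F\big((x_1+\dots+x_m)/\sqrt m\big)$ on $(\mathbb R^d,\gamma)^m$. Lifting preserves every $\Delta_{a'}$. By Eq. (3), each slice of the lift lies in $\mathcal B_{mr}\subset\mathcal B_2$, so the lift belongs to $\mathcal F_m$.

For $F,F'\in\mathcal B_r$ we have $\|F-F'\|_{(\Lambda)}\le4ma+2\Lambda\Delta_{4ma}(F,F')$. Thus $\|F-F'\|_{(\Lambda)}>\eta$ implies $\Delta_{4ma}(F,F')>12m\zeta$. A maximal separated set is a net, so Lemma 3.4 gives
$$H^*_\Lambda(r,\eta)\le\log2+\Big(2\zeta^{-2}\big(1+H^*_{1/\zeta}(2,a)\big)\Big)^m .$$

Since $m\le3/r\le3/\delta$, we have $1/\zeta\le(\Lambda/\delta)^C$ and $(1+\log(1/\zeta))/a\le(\kappa/\delta)^C$. By Lemma 3.3, the right side is at most $(d\Lambda/\delta)^{(C/r)\log(\kappa/\delta)}$. Lemma 3.2 and the inclusion $\mathcal B_{r+r^2}\subset\mathcal B_r$ finish the proof. ∎

### A.7 Proof of Theorem 3.6

**Covering $\mathcal P$.** Put $r=\epsilon/2$ and $\Lambda=K^2L$. Write $\nu_j=N(a_j,A_jA_j^\top)$ with $\|A_j\|_{\rm op}\le1$. For $v\in[K]^2$, the measure $\mathbb P\{X\in\cdot,(\hat Y,Y)=v\}$ has a density $\phi_v\in[0,1]$ with respect to $\sum_j\nu_j$. The $\Lambda$ pieces $\phi_v\nu_j$ have total mass one.

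Round the mass of each piece up to a positive multiple $\pi_{vj}$ of $1/\Lambda$. Then $\sum_{v,j}\pi_{vj}\le2$, and
$$h_{vj}(x):=\phi_v(a_j+A_jx)/\pi_{vj}\in\mathcal D_\Lambda .$$
After blurring, the piece equals $\pi_{vj}M(a_j,A_j,h_{vj})$, where
$$M(a,A,h):=\int N(a+Ax,\,2rI)\,h(x)\,d\gamma(x).$$

Two Gaussians with covariance $\epsilon I$ have $L_1$ distance at most $\epsilon^{-1/2}$ times the distance between their means. Hence
$$\|M(a,A,h)-M(a',A',h)\|_1\le\Lambda\epsilon^{-1/2}\big(\|a-a'\|+\sqrt d\,\|A-A'\|_{\rm op}\big).$$
At a cost of $\beta$, we can therefore move $(a,A)$ into a fixed subset of $\{\|a\|\le L,\ \|A\|_{\rm op}\le1\}$ of log-size at most $Cd^2\log(d\Lambda/\beta)$.

Split the noise covariance as $2rI=rAA^\top+(2rI-rAA^\top)$. If $x$ has law $h\gamma$, then $(x+\sqrt r\xi)/\sqrt{1+r}$ has law $(T_rh)\gamma$. Consequently,
$$M(a,A,h)=\int N\big(a+\sqrt{1+r}\,Ay,\ 2rI-rAA^\top\big)\,T_rh(y)\,d\gamma(y).$$
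This is a Markov kernel applied to $(T_rh)\gamma$. Replacing $T_rh$ by a member of a $\beta$-net thus costs at most another $\beta$.

Summing over the pieces gives a $4\beta$-cover of $\mathcal P$, and hence an $8\beta$-net inside $\mathcal P$ of no greater size. So
$$\log|\mathcal N|\le\Lambda\big(H_\Lambda(r,\beta)+\log\Lambda+Cd^2\log(d\Lambda/\beta)\big). \tag{6}$$

**Estimation.** Let $P$ be the true law. The minimum-distance estimate (2) satisfies
$$\|\hat P-P\|_1\le3\min_{P'\in\mathcal N}\|P'-P\|_1+4\max_A|P_n(A)-P(A)|$$
(Devroye and Lugosi, 2001, Chapter 6). The expected maximum is at most $\sqrt{\log(2|\mathcal N|^2)/(2n)}$. By Eq. (6), Theorem 3.5 and the assumed size of $n$, we obtain $\mathbb E\|\hat P-P\|_1\le25\beta$.

**Calibration.** Let $p=\mathbb P\{Y=\cdot\mid Z,\hat Y\}$. The mean $\ell_1$ distance between two conditional laws is at most twice the $L_1$ distance between the joint laws. Mixing with the uniform vector adds at most $2\beta$. Hence
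$$\mathbb E\|Q-p\|_1\le52\beta\le\alpha .$$
Once fitted, $Q$ is a function of $(Z,\hat Y)$. Jensen's inequality gives part 1.

**Accuracy.** For $k^*=\arg\max_kQ_k$, we have $p_{k^*}\ge p_{\hat Y}-\|Q-p\|_1$. Taking expectations gives part 2.

**Log-loss.** Since $Q_k\ge\beta/K$,
$$\mathrm{KL}(p\|Q)\le\sum_{k:\,p_k>Q_k}(p_k-Q_k)\Big(1+\log\frac{p_k}{Q_k}\Big)\le\tfrac12\|p-Q\|_1\log\frac{eK}\beta .$$
As $\log(eK/\beta)\le2/\sqrt\beta$, the expectation is at most $52\sqrt\beta\le\alpha$. Among forecasts based on $(Z,\hat Y)$, the vector $p$ has the least log-loss. Thus $\mathbb E[-\log Q_Y]\le\mathbb E[-\log f_Y(Z)]+\alpha$. Finally, for every $x$ and $y$, Jensen's inequality gives
$$\mathbb E\log\frac{f_y(x)}{f_y(x+\sqrt\epsilon\,\xi)}=\mathbb E\log\sum_kf_k(x)e^{\sqrt\epsilon\langle w_k,\xi\rangle}\le\frac\epsilon2\max_k\|w_k\|^2 .$$
This proves part 3. ∎

## B Proofs of the Lower Bounds

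Throughout, $\epsilon$ is small and fixed, and $b=\log_2K\to\infty$.

### B.1 Accurate Forecasts Reveal the Embedding

Define $w_j(x)=e^{x_j/2}$ and $s_j(x)=\mathbf 1\{x_j<0\}$. For $q\in\Delta^{K-1}$, define their estimates $\hat w_j(q)=e^{1/4}\sqrt{dq_j}$ and $\hat s_j(q)=\mathbf 1\{\hat w_j(q)<1\}$.

**Lemma B.1.** If $\mathbb E\,\mathrm{KL}(f(X)\|Q)\le4\epsilon$, then $\mathbb E\|w(X)-\hat w(Q)\|^2\le14\epsilon d$. Moreover, $s(X)$ and $\hat s(Q)$ differ in at most $10^{-3}d$ coordinates on average.

*Proof.* We have $\sqrt f=w/\|w\|$. The variable $\|w\|^2/d$ has mean $e^{1/2}$ and variance at most $5/d$. Hence
$$\mathbb E\|w/\sqrt d-e^{1/4}\sqrt f\|^2=\mathbb E\big(\|w\|/\sqrt d-e^{1/4}\big)^2\le5/d .$$
Also, $\|\sqrt f-\sqrt Q\|^2\le\mathrm{KL}(f\|Q)$. Together these give $\frac1d\mathbb E\|w-\hat w\|^2\le10/d+8e^{1/2}\epsilon\le14\epsilon$.

A sign error at $j$ requires $|w_j-\hat w_j|\ge|w_j-1|$. For any $\eta>0$, the expected fraction of errors is therefore at most $\mathbb P\{|w_1-1|<\eta\}+14\epsilon/\eta^2$. Choose $\eta$ small, and then $\epsilon$ small. ∎

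In particular, suppose the labels are drawn from $f$ and a fixed forecaster has excess log-loss at most $\epsilon$. Then Hamming balls of radius $2\cdot10^{-3}d$ around the values of $\hat s(Q)$ cover half of $\{0,1\}^d$. So $Q$ takes $2^{\Omega(K)}$ values, as claimed in Section 3.4.

### B.2 Hiding a Hash in the Labels

Let $y_\theta:\mathbb R^d\to[K]$ be a random function such that $y_\theta(x)$ is uniform for each $x$. Given $\theta$, draw labels from
$$p_\theta(x)=(1-\epsilon)f(x)+\epsilon\,\mathbf e_{y_\theta(x)}, \tag{7}$$
where $\mathbf e_y$ is the point mass at $y$. Let $Q$ be the forecast of a successful method at a fresh point $X$.

Say that the hash is *hidden* if there is a forecast $\tilde Q$ and a parameter $\tilde\theta$, drawn before the test point and distributed like $\theta$, such that:

- $\tilde\theta$ is independent of $(X,\tilde Q)$;
- $(Q,y_\theta(X))=(\tilde Q,y_{\tilde\theta}(X))$ with probability $1-o(1/b)$.

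**Lemma B.2.** If the hash is hidden, then $\mathbb E\,\mathrm{KL}(f(X)\|Q)\le4\epsilon$. Moreover, let $t_\theta(q,y)\in[-1,1]$ satisfy $\mathbb E_\theta t_\theta(q,y)=0$ for all $q,y$. Then
$$\mathbb E\,t_{\tilde\theta}\big(\tilde Q,y_{\tilde\theta}(X)\big)\le\tfrac12+o(1). \tag{8}$$

*Proof.* Since $y_\theta(X)$ is uniform given $X$,
$$\mathbb E\log f_{y_\theta(X)}(X)=-\mathbb E\log\sum_je^{X_j}\ge-\log K-\tfrac12 .$$
Let $\ell(q,y)=-\log\max(q_y,1/K)\in[0,\log K]$. By Jensen's inequality, its average over uniform $y$ is at least $\log(K/2)$. Because the hash is hidden,
$$\mathbb E[-\log Q_{y_\theta(X)}]\ge\mathbb E\,\ell(\tilde Q,y_{\tilde\theta}(X))-o(1)\ge\log(K/2)-o(1).$$
The log-loss guarantee under Eq. (7) now gives $(1-\epsilon)\mathbb E\,\mathrm{KL}(f\|Q)-2\epsilon\le\epsilon$. This proves the first claim.

Condition on everything drawn before the test point. Then $t_{\tilde\theta}$ is a fixed bounded function of $(Q,y)$, so
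$$\frac\epsilon2\ge\mathbb E\,\mathrm{ECE}(Q)\ge\mathbb E\sum_y\big(p_{\theta,y}(X)-Q_y\big)\,t_{\tilde\theta}(Q,y).$$
Replacing $(Q,y_\theta(X))$ by $(\tilde Q,y_{\tilde\theta}(X))$ changes the right side by $o(1)$. The terms weighted by $f_y(X)$ and $\tilde Q_y$ then vanish, by independence. The remaining term is $\epsilon$ times the left side of Eq. (8). ∎

### B.3 Proof of Theorem 4.1

**The hash.** Let $\Phi$ be the standard normal distribution function, and put $\vartheta(z)=2\pi\Phi(2\log z)$. This function is $6$-Lipschitz on $[0,\infty)$, and the angles $\vartheta(w_j(X))$ are independent and uniform on $[0,2\pi]$. Define the unit vectors
$$U(w)=d^{-1/2}\big(\cos\vartheta(w_j),\sin\vartheta(w_j)\big)_{j\le d},$$
$$v(x)=U(w(x))^{\otimes D},\qquad\hat v(q)=U(\hat w(q))^{\otimes D},\qquad D=\Big\lfloor\frac{\log b}{12000\,\epsilon}\Big\rfloor .$$
Identify $[K]$ with $\{\pm1\}^b$. For independent standard Gaussian tensors $\theta_1,\dots,\theta_b$, set
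$$y_\theta(x)=\big(\operatorname{sign}\langle\theta_l,v(x)\rangle\big)_{l\le b}.$$
Suppose that a successful method uses $n\le d^{D/4}$ samples.

**The hash is hidden.** Let $S=\mathbb E\,v(X)v(X)^\top$, and let $X'$ be an independent copy of $X$. The inner product $\langle U(w(X)),U(w(X'))\rangle$ is an average of $d$ independent symmetric variables bounded by one. By Khintchine's inequality,
$$\|S\|_{\rm op}^2\le\|S\|_{\rm HS}^2=\mathbb E\langle U(w(X)),U(w(X'))\rangle^{2D}\le(2D/d)^D .$$
Let $\Pi$ be the orthogonal projection onto the span of $v(X_1),\dots,v(X_n)$. Then
$$\mathbb E\|\Pi v(X)\|^2\le n\|S\|_{\rm op}\le(4D^2/d)^{D/4}.$$

Put $\tilde Q=Q$ and $\tilde\theta_l=(I-\Pi)\theta_l+\Pi\theta'_l$, with fresh standard Gaussian tensors $\theta'_l$. The sample depends on $\theta$ only through the vectors $\Pi\theta_l$. Therefore $\tilde\theta$ is standard Gaussian and independent of $(X,Q)$.

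Given $X,X_1,\dots,X_n$, the Gaussians $\langle\theta_l,v(X)\rangle$ and $\langle\tilde\theta_l,v(X)\rangle$ have correlation $1-\|\Pi v(X)\|^2$. Their signs differ with probability
$$\pi^{-1}\arccos\big(1-\|\Pi v(X)\|^2\big)\le\|\Pi v(X)\| .$$
The two hashes thus differ with probability at most $b(4D^2/d)^{D/8}=o(1/b)$.

**The test.** By Lemmas B.2 and B.1,
$$\mathbb E\big[1-\langle U(w(X)),U(\hat w(Q))\rangle\big]\le\tfrac12\cdot36\cdot14\epsilon=252\epsilon .$$
With probability at least $0.9$, this inner product is at least $1-2520\epsilon\ge e^{-3000\epsilon}$. On that event, $\langle v(X),\hat v(Q)\rangle\ge b^{-1/4}$. Take
$$t_\theta(q,y)=\operatorname{sign}\sum_{l\le b}y_l\operatorname{sign}\langle\theta_l,\hat v(q)\rangle ,$$
with $\operatorname{sign}0=0$. This test is odd in $\theta$, so it has mean zero.

Condition on $(X,Q)$ in the event above. The summands in $t_{\tilde\theta}(Q,y_{\tilde\theta}(X))$ are then independent signs, each with mean
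$$\tfrac2\pi\arcsin\langle v(X),\hat v(Q)\rangle\ge\tfrac2\pi b^{-1/4}.$$
By Hoeffding's inequality, their sum is positive with probability at least $1-\exp(-2\sqrt b/\pi^2)$. The left side of Eq. (8) is therefore at least $0.8-o(1)$, a contradiction. Hence $n>K^{D/4}\ge K^{c\,\epsilon^{-1}\log\log K}$. ∎

### B.4 Proof of Theorem 4.2

**The hash.** Identify $[K]$ with $\mathbb F_2^b$. A Hamming ball of radius $b/5$ in $\mathbb F_2^{2b}$ has at most $2^{0.94b}$ points. A union bound over a random matrix therefore gives $G\in\mathbb F_2^{b\times2b}$ such that $G^\top z$ has weight greater than $b/5$ for every $z\ne0$.

Form $2b$ disjoint blocks of $m=\lfloor d/(2b)\rfloor$ coordinates. Let $\theta=(J,a)$, where $J$ picks one uniform coordinate from each block and $a$ is uniform in $\mathbb F_2^b$, all independently. Set
$$y_\theta(x)=G\,s(x)_J+a .$$
Suppose that a successful method has $q/\tau^2<K^{b/10}$.

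**The hash is hidden.** Let $p_0$ be the label law obtained from Eq. (7) by replacing the hash with a uniform label. Expand a query as $\psi(x,y)=\sum_z\psi_z(x)(-1)^{z\cdot y}$, so that $\sum_z\|\psi_z\|_2^2\le1$. Then
$$\mathbb E_{p_\theta}\psi-\mathbb E_{p_0}\psi=\epsilon\sum_{z\ne0}(-1)^{z\cdot a}\langle\psi_z,\chi_{z,J}\rangle,\qquad\chi_{z,J}(x)=(-1)^{(G^\top z)\cdot s(x)_J}.$$
Square this difference and average over $a$, which removes the cross terms. For fixed $z\ne0$, the function $\chi_{z,J}$ is uniform over at least $m^{b/5}$ orthonormal functions. By Bessel's inequality, the mean squared difference is at most $m^{-b/5}$.

Let the oracle answer $\mathbb E_{p_0}\psi$ whenever that answer is valid, and the true value otherwise. Put $\tilde\theta=\theta$. Let $\tilde Q$ be the forecast obtained, with the same internal randomness, when every answer is $\mathbb E_{p_0}\psi$. Then $(X,\tilde Q)$ is independent of $\theta$. Chebyshev's inequality and a union bound over the queries of that run give
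$$\mathbb P\{Q\ne\tilde Q\}\le q\tau^{-2}m^{-b/5}=o(1/b).$$

**The test.** By Lemmas B.2 and B.1, $s(X)$ and $\hat s(\tilde Q)$ differ in at most $(10^{-3}+o(1))d$ coordinates on average. Since $J$ is independent of them, the expected number of differences on $J$ is at most $(2\cdot10^{-3}+o(1))b$. So there are at most $b/5$ such differences with probability at least $0.99-o(1)$.

For a forecast value $p\in\Delta^{K-1}$, define
$$A_\theta(p)=\{G(\hat s(p)_J+u)+a:\ u\in\mathbb F_2^{2b}\text{ has weight at most }b/5\},$$
$$t_\theta(p,y)=\mathbf 1\{y\in A_\theta(p)\}-|A_\theta(p)|/K .$$
Averaging over $a$ shows that the test has mean zero. We have $|A_\theta(p)|\le K^{0.94}$, while $y_\theta(X)\in A_\theta(\tilde Q)$ with probability at least $0.99-o(1)$. The left side of Eq. (8) is therefore at least $0.99-o(1)$, a contradiction. ∎
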